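\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\wt}{\widetilde}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\sn}[1]{\|#1\|_{S_p}}
\newcommand{\dt}{\,{\rm d}t}

\title{Best possible combined bounds for eigenvalues and dominant eigenspaces
of Hermitian matrices in unitarily invariant norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $\wt A$ be Hermitian matrices with positive gaps $g$ and $\wt g$ below their
$k$ largest eigenvalues, and let $\Theta$ contain the canonical angles between the
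corresponding eigenspaces. We construct a Hermitian matrix, majorized by $\wt A-A$, whose
diagonal entries are the eigenvalue changes and whose off-diagonal block dominates
$\sqrt{g\wt g}\,\sin\Theta$ in every unitarily invariant norm. A converse holds in the
limit. Hence a continuous inequality between these quantities that is monotone under
majorization holds for perturbations of every size if and only if it holds to first order.
This gives the exact trade-off between the two errors in each Schatten norm. There is an
analogue for the singular values and the unitary polar factor of a nonsingular matrix.
For Schatten $p$-norms with $1<p<\infty$ we also prove gap-free stability of Mirsky's
inequalities, and combined bounds for all clusters of consecutive eigenvalues or singular
values at once. Their constants are explicit and depend only on $p$.
\end{abstract}

\noindent{\bf Keywords} combined perturbation bound, eigenvalue, eigenspace, singular
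value, polar factor, majorization, unitarily invariant norm

\noindent{\bf AMS subject classification} 15A42, 15A60, 47A55, 65F15

\section{Introduction}

We write $X^H$ for the conjugate transpose of $X$. The vectors $\lambda(X)$ (for Hermitian
$X$) and $\sigma(X)$ list the eigenvalues and singular values in nonincreasing order, and
$X\succeq Y$ means that $X-Y$ is positive semidefinite. The spectral, Frobenius and
Schatten $p$-norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\sn{\cdot}$, while $\ui{\cdot}$
is an arbitrary unitarily invariant norm. The $\ell_p$-norm of a vector is $|\cdot|_p$.
For real vectors, $x\prec_w y$ means that for every $j$ the sum of the $j$ largest entries
of $x$ is at most that of $y$. If the total sums also agree, we write $x\prec y$. By Fan's
theorem, $\sigma(X)\prec_w\sigma(Y)$ if and only if $\ui{X}\le\ui{Y}$ for all unitarily
invariant norms. For unitary matrices $[U_1,U_2]$ and $[\wt U_1,\wt U_2]$ of order $n$,
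where $U_1,\wt U_1$ have $k$ columns, the canonical angles
$\theta_1\ge\dots\ge\theta_r$, $r=\min\{k,n-k\}$, between the ranges $\mathcal R(U_1)$ and
$\mathcal R(\wt U_1)$ are given by $\sin\theta=\sigma(U_2^H\wt U_1)$. We put
$\Theta(U_1,\wt U_1)=\diag(\theta)$. The nonzero singular values of
$\wt U_1\wt U_1^H-U_1U_1^H$ are the nonzero $\sin\theta_l$, each taken twice.
\medskip

Let $A$ and $\wt A=A+\Delta A$ be Hermitian of order $n$, and put
$d=\lambda(\wt A)-\lambda(A)$. The Lidskii--Mirsky--Wielandt theorem \cite{bh97,ss90}
states that
\begin{equation}\label{lidskii}
d\prec\lambda(\Delta A),\qquad\mbox{and hence}\qquad \ui{\diag(d)}\le\ui{\Delta A}.
\end{equation}
The $\sin\Theta$ theorem of Davis and Kahan \cite{dk70} bounds the rotation of an
eigenspace, also in every unitarily invariant norm. Each of the two theorems charges the
whole perturbation to a single effect. A combined bound says how the perturbation must be
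shared between them.

Bounds of this kind go back to Davis \cite{da63}; see also the open questions in
\cite[Section 10]{dk70}. Li and Sun gave combined bounds in the Frobenius norm for
eigensystems and singular value decompositions \cite{ls07}, and for polar decompositions
\cite{ls07b}. Our starting point is the inequality of Chen and Xu \cite[Theorem 2.1]{cx25},
\begin{equation}\label{chenxu}
|d|_2^2+\sum_j\delta_{j,\min}^2\|\wt U_j-U_j\|_F^2\le\|\Delta A\|_F^2 .
\end{equation}
Here $U_j$ and $\wt U_j$ are bases of corresponding eigenspaces, related by transport along
$A+t\Delta A$, and $\delta_{j,\min}$ is the least separation of the $j$th group of
eigenvalues from the others for $0\le t\le 1$. The proof integrates the first-order
perturbation equations, using the fact that the squared Frobenius norm is a sum over
blocks. Other norms have no such splitting. Moreover, $\delta_{j,\min}$ can vanish even
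when $A$ and $\wt A$ both have large gaps.

To first order the situation is transparent in every norm. Suppose that $A$ has simple
eigenvalues, and let $M$ be the matrix of $\Delta A$ in an eigenbasis of $A$. The diagonal
of $M$ gives the eigenvalue changes, and its off-diagonal entries, divided by gaps, give the
rotation. We prove that for dominant eigenspaces this description survives, as an exact
inequality, for perturbations of any size. In detail:
\begin{enumerate}
\item[(a)] Suppose that $g=\lambda_k(A)-\lambda_{k+1}(A)$ and
$\wt g=\lambda_k(\wt A)-\lambda_{k+1}(\wt A)$ are positive, and let $\theta$ be the angles
between the eigenspaces of the $k$ largest eigenvalues. Then there is a Hermitian $M$, with
upper right $k\times(n-k)$ block $M_{12}$, such that
\[
\lambda(M)\prec\lambda(\Delta A),\qquad \mbox{the diagonal of $M$ is $d$},\qquad
\sqrt{g\wt g}\,\sin\theta\prec_w\sigma(M_{12})
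\]
(Theorem \ref{main}). The existence of an $M$ with the first two properties is equivalent
to (\ref{lidskii}). Thus the eigenspace information is added at no cost.
\item[(b)] Every Hermitian $M$ arises in a limit. This characterizes all continuous
inequalities between $\lambda(\Delta A)$, $d$ and $\sqrt{g\wt g}\sin\theta$ that are
monotone under majorization (Theorem \ref{converse}). For the Schatten norms the optimal
inequality is explicit (Corollary \ref{schatten}). The same theory holds for the unitary
polar factor of a nonsingular matrix (Theorem \ref{polar}).
\item[(c)] We give an exact formula for the loss in (\ref{lidskii})
(Theorem \ref{formula}). For Schatten norms with $1<p<\infty$, it yields a stability theorem
with no gap assumption, and a combined bound for all clusters of consecutive eigenvalues
that uses only the gaps of $A$ and $\wt A$ (Theorem \ref{all}). Both extend to the singular
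value decomposition (Theorem \ref{svd}). These constants are free of the dimension, but we
do not claim that they are optimal.
\end{enumerate}

The proof of (a) is algebraic and uses no path. Part (c) uses the path $A+t\Delta A$, as do
\cite{cx25} and the proof of (\ref{lidskii}) in \cite[Chapter II]{ka80}. Zhang and Li
\cite{zl26} recently integrated a first-order trade-off along this path to obtain a sharp
eigenvalue bound, in all unitarily invariant norms, for off-diagonal block perturbations.
Their bound has no eigenspace term.

Section 2 treats Hermitian matrices and Section 3 general matrices. Section 4 summarizes
the results and states what remains open.

\section{Combined majorization bounds of eigenvalues and eigenspaces}

We first collect the known results that we need. For $x,y\ge0$ define
\begin{equation}\label{phi}
\varphi_p(x,y)=
\begin{cases}
\bigl(\frac12(x+y)^p+\frac12|x-y|^p\bigr)^{1/p},&1\le p\le2,\\[1mm]
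(x^p+y^p)^{1/p},&2\le p<\infty.
\end{cases}
\end{equation}
This function is nondecreasing in each variable. Throughout, $q=\max\{p,2\}$.

\begin{Lemma}\label{known}
Let $N,N'$ be Hermitian matrices and let $1\le p<\infty$.
\begin{enumerate}
\item[\rm(i)] {\rm(Schur--Horn \cite{ho54})} A real vector $x$ is the diagonal of a matrix
unitarily similar to $N$ if and only if $x\prec\lambda(N)$.
\item[\rm(ii)] {\rm(\cite[Section 5]{dk70})} If the eigenvalues of $N$ lie in $[a,b]$ and
those of $N'$ lie outside $(a-\delta,b+\delta)$, where $\delta>0$, then
$\delta\ui{Y}\le\ui{N'Y-YN}$ for all $Y$.
\item[\rm(iii)] For matrices $Y,Z$ of the same size, the number
$h=(\frac12\sn{Y+Z}^p+\frac12\sn{Y-Z}^p)^{1/p}$ satisfies
$h\ge\varphi_p(\sn{Y},\sn{Z})$. If $p\le2$, then also $h^2\ge\sn{Y}^2+(p-1)\sn{Z}^2$.
\item[\rm(iv)] {\rm(\cite{bk90})} If $Y=[Y_1,\dots,Y_\ell]$, then
$\sum_j\sn{Y_j}^q\le\sn{Y}^q$.
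\end{enumerate}
\end{Lemma}

The first inequality in (iii) is due to McCarthy \cite{mc67} for $p\ge2$. For $p\le2$ it is
Hanner's inequality, which holds for matrices by Hein\"avaara's embedding theorem
\cite[Corollary 1.5]{he23}. The second is due to Ball, Carlen and Lieb \cite{bcl94}.

The next lemma lets us reverse both products in a difference of Gram matrices. It is an
instance of Fan's majorization between the real parts of the eigenvalues of a matrix and
the eigenvalues of its Hermitian part \cite[Chapter III]{bh97}.

\begin{Lemma}\label{swap}
If $G_+,G_-\in\mathbb C^{n\times n}$ and $G_-^HG_+$ is Hermitian, then
\[
\lambda(G_+^HG_+-G_-^HG_-)\prec\lambda(G_+G_+^H-G_-G_-^H).
\]
\end{Lemma}

\begin{proof}
By the hypothesis, $(G_++G_-)^H(G_+-G_-)=G_+^HG_+-G_-^HG_-$. This Hermitian matrix
therefore has the same eigenvalues as $T=(G_+-G_-)(G_++G_-)^H$. The Hermitian part of $T$
is $G_+G_+^H-G_-G_-^H$. In an orthonormal basis that makes $T$ triangular, the diagonal of
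this Hermitian part consists of the eigenvalues of $T$, since these are real. Now apply
Lemma \ref{known}(i).
\end{proof}

The following lemma is the main step. Its hypothesis (\ref{aligned}) is the alignment of
factors familiar from the orthogonal Procrustes problem.

\begin{Lemma}\label{key}
Let $1\le k<n$ and $g,\wt g>0$. Let $C=[C_1,C_2]$ and $\wt C=[\wt C_1,\wt C_2]$ be
$n\times n$ matrices, where $C_1,\wt C_1$ have $k$ columns. Suppose that
\[
C_1^HC_2=\wt C_1^H\wt C_2=0,\qquad C^HC\succeq\frac g2I,\qquad
\wt C^H\wt C\succeq\frac{\wt g}2I,
\]
and that
\begin{equation}\label{aligned}
C_1^H\wt C_1\ \mbox{ and }\ C_2^H\wt C_2\ \mbox{ are Hermitian positive definite}.
\end{equation}
Put $A=C_1C_1^H-C_2C_2^H$, $\wt A=\wt C_1\wt C_1^H-\wt C_2\wt C_2^H$ and
\begin{equation}\label{N}
N=\begin{bmatrix}\wt C_1^H\wt C_1-C_1^HC_1&X\\X^H&C_2^HC_2-\wt C_2^H\wt C_2\end{bmatrix},
\qquad X=\wt C_1^HC_2-C_1^H\wt C_2 .
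\end{equation}
If $\theta$ denotes the canonical angles between $\mathcal R(C_1)$ and
$\mathcal R(\wt C_1)$, then
\[
\lambda(N)\prec\lambda(\wt A-A)\qquad\mbox{and}\qquad
\sqrt{g\wt g}\,\sin\theta\prec_w\sigma(X).
\]
\end{Lemma}

\begin{proof}
Let $G_+=[\wt C_1,C_2]$ and $G_-=[C_1,\wt C_2]$. Then
\[
G_+G_+^H-G_-G_-^H=\wt A-A,\qquad G_+^HG_+-G_-^HG_-=N,\qquad
G_-^HG_+=\diag(C_1^H\wt C_1,\wt C_2^HC_2).
\]
The last matrix is Hermitian, so the first assertion follows from Lemma \ref{swap}.

By the CS decomposition \cite{ss90} there are unitary matrices $U=[U_1,U_2]$ and
$\wt U=[\wt U_1,\wt U_2]$ with $\mathcal R(U_j)=\mathcal R(C_j)$,
$\mathcal R(\wt U_j)=\mathcal R(\wt C_j)$ and
\[
U^H\wt U=\begin{bmatrix}\Gamma_1&-S\\S^T&\Gamma_2\end{bmatrix}.
\]
Here $\Gamma_1,\Gamma_2$ are nonnegative diagonal matrices, and $S$ is the $k\times(n-k)$
diagonal matrix with $S_{ll}=\sin\theta_l$. Write $C_j=U_jF_j$ and
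$\wt C_j=\wt U_j\wt F_j$. The square matrices $F_j,\wt F_j$ are nonsingular, and
\begin{equation}\label{Fbound}
\|F_j^{-1}\|_2^2\le 2/g,\qquad\|\wt F_j^{-1}\|_2^2\le2/\wt g,\qquad
X=\wt F_1^HSF_2+F_1^HS\wt F_2 .
\end{equation}
We must show that the two terms of $X$ cannot cancel too much.

Put $T_j=\wt F_jF_j^{-1}$. By (\ref{aligned}), the matrix
\[
Y_j:=\Gamma_jT_j=F_j^{-H}(C_j^H\wt C_j)F_j^{-1}
\]
is positive definite. In particular $\Gamma_j$ is nonsingular. Since $\Gamma_j$ is
diagonal,
\[
(T_j)_{ll}=(Y_j)_{ll}/(\Gamma_j)_{ll}>0,\qquad
(T_j^{-1})_{ll}=(Y_j^{-1})_{ll}(\Gamma_j)_{ll}>0 .
\]
The product of these two numbers is $(Y_j)_{ll}(Y_j^{-1})_{ll}$, which is at least $1$ by
the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{amgm}
g\,(T_j)_{ll}+\wt g\,(T_j^{-1})_{ll}\ge2\sqrt{g\wt g},\qquad j=1,2.
\end{equation}
Now consider
\[
Z=\frac g4F_1^{-H}XF_2^{-1}+\frac{\wt g}4\wt F_1^{-H}X\wt F_2^{-1}
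=\frac g4\bigl(T_1^HS+ST_2\bigr)+\frac{\wt g}4\bigl(ST_2^{-1}+T_1^{-H}S\bigr).
\]
The second expression and (\ref{amgm}) give
\[
Z_{ll}=\frac{\sin\theta_l}4\sum_{j=1}^2\bigl(g\,(T_j)_{ll}+\wt g\,(T_j^{-1})_{ll}\bigr)
\ge\sqrt{g\wt g}\,\sin\theta_l .
\]
The first expression and (\ref{Fbound}) give $\ui{Z}\le\ui{X}$ for every unitarily
invariant norm. Therefore, for each $i\le\min\{k,n-k\}$,
\[
\sqrt{g\wt g}\sum_{l=1}^i\sin\theta_l\le\sum_{l=1}^iZ_{ll}
\le\sum_{l=1}^i\sigma_l(Z)\le\sum_{l=1}^i\sigma_l(X).\qedhere
\]
\end{proof}

Fix $1\le k<n$. We call a pair of $n\times n$ Hermitian matrices $A$, $\wt A=A+\Delta A$
\emph{admissible} if
\[
g=\lambda_k(A)-\lambda_{k+1}(A)>0,\qquad
\wt g=\lambda_k(\wt A)-\lambda_{k+1}(\wt A)>0 .
\]
Nothing is assumed about the size of $\Delta A$ or the relative position of the two gaps.
For such a pair, let $P$ and $\wt P$ be the orthogonal projections onto the eigenspaces of
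the $k$ largest eigenvalues, let $\theta$ be the canonical angles between these
eigenspaces, and put
\[
d=\lambda(\wt A)-\lambda(A),\qquad \xi=\sqrt{g\wt g}\,\sin\theta .
\]
For a Hermitian $M$ of order $n$, we denote by ${\rm dg}(M)$ the vector of its diagonal
entries, by $M_{11}$ its leading $k\times k$ block, and by $M_{12}$ its upper right
$k\times(n-k)$ block.

\begin{Theorem}\label{main}
For every admissible pair there is a Hermitian matrix $M$ of order $n$ such that
\begin{equation}\label{model}
\lambda(M)\prec\lambda(\Delta A),\qquad{\rm dg}(M)=d,\qquad\xi\prec_w\sigma(M_{12}).
\end{equation}
\end{Theorem}

\begin{proof}
Adding multiples of $I$ to $A$ and to $\wt A$ shifts $\lambda(\Delta A)$ and $d$ by the same
constant and leaves $\xi$ unchanged. Since $M$ can be shifted as well, we may assume that
\[
\lambda_k(A)=-\lambda_{k+1}(A)=g/2,\qquad
\lambda_k(\wt A)=-\lambda_{k+1}(\wt A)=\wt g/2 .
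\]
Take spectral decompositions $A=U_1\Lambda_1U_1^H+U_2\Lambda_2U_2^H$ and
$\wt A=\wt U_1\wt\Lambda_1\wt U_1^H+\wt U_2\wt\Lambda_2\wt U_2^H$, where
$\Lambda_1,\wt\Lambda_1$ contain the $k$ positive eigenvalues.

Suppose first that $\theta_1<\pi/2$, so that $U_1^H\wt U_1$ and $U_2^H\wt U_2$ are
nonsingular. By the polar decomposition there are unitary matrices $\Omega_1,\Omega_2$ such
that
\[
C_j=U_j|\Lambda_j|^{1/2},\qquad\wt C_j=\wt U_j|\wt\Lambda_j|^{1/2}\Omega_j,\qquad j=1,2,
\]
satisfy (\ref{aligned}). The other hypotheses of Lemma \ref{key} also hold. We obtain a
matrix $N$ with $\lambda(N)\prec\lambda(\Delta A)$ and $\xi\prec_w\sigma(N_{12})$, whose
diagonal blocks are
\[
N_{jj}=\Omega_j^H\wt\Lambda_j\Omega_j-\Lambda_j,\qquad j=1,2.
\]
Applying (\ref{lidskii}) to each block gives $(d_1,\dots,d_k)\prec\lambda(N_{11})$ and
$(d_{k+1},\dots,d_n)\prec\lambda(N_{22})$. By Lemma \ref{known}(i) there is a unitary
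$V=\diag(V_1,V_2)$ such that $M=V^HNV$ has diagonal $d$. This similarity preserves the
singular values of the off-diagonal block, so (\ref{model}) holds.

If $\theta_1=\pi/2$, approximate $\wt A$ by unitarily similar matrices for which
$\theta_1<\pi/2$. The resulting matrices $M$ are bounded, and any limit point of them
satisfies (\ref{model}).
\end{proof}

\begin{Remark}\label{two}
For $n=2$, direct calculation gives $\|\Delta A\|_F^2=|d|_2^2+2g\wt g\sin^2\theta_1$. The
first two conditions in (\ref{model}) then force $|M_{12}|\le\xi$. So the theorem is exact
for every admissible pair of order $2$, and $\sqrt{g\wt g}$ cannot be replaced by any larger
function of the two gaps. For $A=\diag(1,0)$ and $\wt A=\diag(0,1)$, the eigenspace term in
(\ref{chenxu}) vanishes, whereas $\xi$ accounts for the whole perturbation.
\end{Remark}

The next theorem shows that (\ref{model}) contains all combined bounds that can be
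expressed through $\lambda(\Delta A)$, $d$ and $\xi$, in the following sense. Call a real
function $\Psi$ on $\mathbb R^n\times\mathbb R^n\times[0,\infty)^r$, $r=\min\{k,n-k\}$,
\emph{monotone} if
\[
\Psi(\mu,d,\xi)\le\Psi(\mu',d,\xi')\qquad\mbox{whenever}\quad\mu'\prec\mu
\ \mbox{ and }\ \xi\prec_w\xi' .
\]
No condition is placed on the dependence on $d$. An example is
$\Psi=f(d,\ui{\diag(\xi)}')-\ui{\diag(\mu)}$, where the two unitarily invariant norms may
differ and $f$ is nondecreasing in its last argument.

\begin{Theorem}\label{converse}
Fix $1\le k<n$.
\begin{enumerate}
\item[\rm(i)] For every Hermitian $M$ of order $n$ there is a sequence of admissible pairs
with $\Delta A=M$ along which $d\to{\rm dg}(M)$ and $\xi\to\sigma(M_{12})$.
\item[\rm(ii)] Let $\Psi$ be continuous and monotone. Then
$\Psi(\lambda(\Delta A),d,\xi)\le0$ for all admissible pairs if and only if
\[
\Psi\bigl(\lambda(M),{\rm dg}(M),\sigma(M_{12})\bigr)\le0
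\qquad\mbox{for all Hermitian $M$ of order $n$.}
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $s\to\infty$, and let $A=\diag(\omega_1,\dots,\omega_n)$ depend on $s$ so that
\begin{equation}\label{omega}
\omega_i-\omega_{i+1}\ge s,\qquad\omega_i=s^2+O(s)\ \ (i\le k),\qquad
\omega_i=-s^2+O(s)\ \ (i>k).
\end{equation}
For instance, take $\omega_i=\pm s^2-is$. Put $\wt A=A+M$. Since $|d_i|\le\|M\|_2$, both
$g$ and $\wt g$ equal $2s^2+O(s)$.

Let $y$ be a unit eigenvector of $\wt A$ for $\lambda_i(\wt A)$. Then
$(\lambda_i(\wt A)-\omega_j)y_j=(My)_j$ for all $j$. For $j\ne i$ this gives $y_j=O(1/s)$.
For $j=i$ it then shows that $d_i$ tends to the $i$th diagonal entry of $M$.

Let the orthonormal eigenvectors of $\wt A$ for its $k$ largest eigenvalues form the matrix
$\left[\begin{smallmatrix}Y_1\\Y_2\end{smallmatrix}\right]$, with $Y_1$ square. Then
$\sin\theta=\sigma(Y_2)$. The last $n-k$ rows of the eigenvalue equations give
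\[
2s^2Y_2=M_{12}^HY_1+O(s\|Y_2\|_2).
\]
Hence $Y_2=O(s^{-2})$ and $Y_1^HY_1\to I$. It follows that
$2s^2\sigma(Y_2)\to\sigma(M_{12})$, and so $\xi\to\sigma(M_{12})$.

(ii) Necessity follows from (i) and continuity. For sufficiency, take $M$ from
Theorem \ref{main}. By monotonicity,
$\Psi(\lambda(\Delta A),d,\xi)\le\Psi(\lambda(M),{\rm dg}(M),\sigma(M_{12}))\le0$.
\end{proof}

We now draw two explicit consequences.

\begin{Corollary}\label{schatten}
For every admissible pair there are Hermitian matrices $Y,Z$ such that, for all unitarily
invariant norms,
\begin{equation}\label{YZ}
\ui{\diag(d)}\le\ui{Y},\qquad\sqrt{g\wt g}\;\ui{\wt P-P}\le\ui{Z},\qquad
\ui{Y\pm Z}\le\ui{\Delta A}.
\end{equation}
In particular, for $1\le p<\infty$,
\begin{equation}\label{curve}
\varphi_p\Bigl(|d|_p,\ \sqrt{g\wt g}\,\sn{\wt P-P}\Bigr)\le\sn{\Delta A}.
\end{equation}
For each $p$ and any prescribed nonnegative values of the two arguments of $\varphi_p$,
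equality holds for some admissible pair of order at most $3$.
\end{Corollary}

\begin{proof}
Let $Y$ be the block diagonal part of the matrix $M$ in Theorem \ref{main}, and let
$Z=M-Y$. The diagonal of $Y$ is $d$. The nonzero singular values of $Z$ are those of
$M_{12}$, each taken twice. Finally, $Y-Z=JMJ$ with $J=\diag(I_k,-I_{n-k})$. This proves
(\ref{YZ}), and (\ref{curve}) follows from Lemma \ref{known}(iii).

Given $a,b\ge0$, take $g>b$ and $A_0=\diag(g,0)$. Let $A_1$ be obtained from $A_0$ by
rotating its eigenvectors through the angle $\arcsin(b/g)$, so that
$\lambda(A_1-A_0)=(b,-b)$. For $p\le2$ use $k=1$ and the pair $A_0$, $A_1+aI$. The arguments
of $\varphi_p$ are $2^{1/p}a$ and $2^{1/p}b$, and $\Delta A$ has eigenvalues $a\pm b$. For
$p\ge2$ use $k=2$ and the pair $\diag(g+1,A_0)$, $\diag(g+1+a,A_1)$. The arguments are $a$
and $2^{1/p}b$, and $\Delta A$ has eigenvalues $a,b,-b$. Both pairs give equality.
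\end{proof}

The second consequence involves only the eigenvalues that belong to the eigenspace.

\begin{Corollary}\label{own}
Suppose that an admissible pair satisfies $aI\preceq\Delta A\preceq bI$. Then, for
$1\le p\le2$,
\[
(g\wt g)^{p/2}\sum_l\sin^p\theta_l\le\sum_{i=1}^k\bigl((d_i-a)(b-d_i)\bigr)^{p/2}.
\]
In particular, every admissible pair satisfies
$\sum_{i=1}^kd_i^2+g\wt g\sum_l\sin^2\theta_l\le k\|\Delta A\|_2^2$.
\end{Corollary}

\begin{proof}
The matrix $M$ in Theorem \ref{main} has its eigenvalues in $[a,b]$, so
$(M-aI)(bI-M)\succeq0$. The leading block of this inequality is
$M_{12}M_{12}^H\preceq(M_{11}-aI)(bI-M_{11})$. The function $f(x)=((x-a)(b-x))^{p/2}$ is
concave on $[a,b]$. Using Lemma \ref{known}(i) in the last step, we get
\[
|\xi|_p^p\le\sn{M_{12}}^p\le\tr f(M_{11})\le\sum_{i=1}^kf(d_i).
\]
For the last assertion take $p=2$ and $b=-a=\|\Delta A\|_2$.
\end{proof}

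We turn to several eigenspaces, and drop the assumption of admissibility. Let $F$ be a
differentiable convex function on the Hermitian matrices that is invariant under unitary
similarity. With $\langle Y,Z\rangle=\re\tr(Y^HZ)$, its Bregman divergence is
\[
\beta_F(Y,Z)=F(Y)-F(Z)-\langle\nabla F(Z),Y-Z\rangle\ge0 .
\]
For $0\le t\le1$ write
\[
A(t)=A+t\Delta A=U(t)\Lambda(t)U(t)^H,\qquad\Lambda(t)=\diag(\lambda(A(t))),
\]
where $U(t)$ is unitary and measurable in $t$. By Rellich's theorem \cite{ka80} it can even
be chosen piecewise analytic. Put $\Lambda=\Lambda(0)$ and $\wt\Lambda=\Lambda(1)$. By
(\ref{lidskii}) we have $F(\wt\Lambda-\Lambda)\le F(\Delta A)$, and the next theorem computes
the difference.

\begin{Theorem}\label{formula}
Let $A,\wt A$ be any Hermitian matrices of order $n$, and let $F$ be as above. Put
$M(t)=U(t)^H\Delta A\,U(t)$ and $D(t)=(\Lambda(t)-\Lambda)/t$. Then
\begin{equation}\label{deficit}
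F(\Delta A)-F(\wt\Lambda-\Lambda)=\int_0^1\beta_F\bigl(M(t),D(t)\bigr)\dt,
\end{equation}
and the two arguments of $\beta_F$ differ by
\begin{equation}\label{MD}
M(t)-D(t)=\frac1t\bigl(\Lambda-U(t)^HAU(t)\bigr).
\end{equation}
In particular,
\[
\|\Delta A\|_F^2=|d|_2^2+\int_0^1\frac{\|A-U(t)\Lambda U(t)^H\|_F^2}{t^2}\dt .
\]
\end{Theorem}

\begin{proof}
By (\ref{lidskii}), $\Lambda(t)$ is Lipschitz and $D(t)$ is bounded. Let $t\in(0,1)$ be a
point where $\Lambda(\cdot)$ is differentiable, and let $u_i$ be the columns of $U(t)$. By
Fan's maximum principle, for each $j$ the function
\[
\tau\mapsto\sum_{i\le j}\bigl(\lambda_i(A(\tau))-u_i^HA(\tau)u_i\bigr)
\]
is nonnegative, and it vanishes at $\tau=t$. Its derivative at $t$ is therefore zero. So
$\dot\Lambda(t)$ is the diagonal part of $M(t)$.

Both $F$ and $D(t)$ are invariant under conjugation by diagonal sign matrices, so
$\nabla F(D(t))$ is diagonal. Hence, almost everywhere,
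\[
\frac{\rm d}{{\rm d}t}\bigl[tF(D)\bigr]
=F(D)+\langle\nabla F(D),\dot\Lambda-D\rangle
=F(D)+\langle\nabla F(D),M-D\rangle
=F(\Delta A)-\beta_F(M,D).
\]
The function $tF(D(t))$ is locally Lipschitz on $(0,1]$, has a bounded derivative, and tends
to $0$ as $t\to0$. Integration gives (\ref{deficit}). Formula (\ref{MD}) follows from
$tM(t)=\Lambda(t)-U(t)^HAU(t)$. For the last assertion take $F=\|\cdot\|_F^2$.
\end{proof}

The matrix $U(t)\Lambda U(t)^H$ has the eigenvectors of $A(t)$ but the eigenvalues of $A$.
For this reason the gaps of the intermediate matrices $A(t)$ will play no role. For
$1<p<\infty$ define
\begin{equation}\label{cp}
\kappa_p=\frac{\min\{p-1,1\}}{2^{q-1}-1},\qquad c_p=\Bigl(\frac\pi4\Bigr)^{q/2}\kappa_p .
\end{equation}

\begin{Lemma}\label{aux}
Let $1<p<\infty$.
\begin{enumerate}
\item[\rm(i)] For $F=\sn{\cdot}^q$ on $\mathbb C^{m\times n}$ we have
$\beta_F(Y,Z)\ge\kappa_p\sn{Y-Z}^q$.
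\item[\rm(ii)] Let $\delta,\wt\delta>0$ and $s\ge0$. If $u,v\ge0$ are measurable and
$s\le tu(t)/\delta+(1-t)v(t)/\wt\delta$ on $(0,1)$, then
\[
\frac12\int_0^1(u^q+v^q)\dt\ge\Bigl(\frac\pi4\,\delta\wt\delta\Bigr)^{q/2}s^q .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) This is a standard consequence of uniform convexity. The function $F$ is convex and
differentiable. Put $c=\min\{p-1,1\}$ and $b(E)=\beta_F(Z+E,Z)$. Lemma \ref{known}(iii) and
the power mean inequality give
\[
\tfrac12F(Z+E)+\tfrac12F(Z)\ge F(Z+E/2)+c\sn{E/2}^q,
\]
that is, $b(E)\ge2b(E/2)+c\,2^{1-q}\sn{E}^q$. Iterating and using $b\ge0$, we get
$b(E)\ge c\sum_{i\ge1}2^{i(1-q)}\sn{E}^q=\kappa_p\sn{E}^q$.

(ii) By the Cauchy--Schwarz inequality and the substitution $x=t/(1-t)$,
\[
\int_0^1(u^2+v^2)\dt\ge\int_0^1\frac{s^2\dt}{t^2/\delta^2+(1-t)^2/\wt\delta^2}
=\int_0^\infty\frac{s^2\,{\rm d}x}{x^2/\delta^2+1/\wt\delta^2}
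=\frac\pi2\,\delta\wt\delta\,s^2 .
\]
Since $q\ge2$, Jensen's inequality finishes the proof.
\end{proof}

\begin{Theorem}\label{all}
Let $A,\wt A$ be any Hermitian matrices of order $n$, and let $1<p<\infty$.
\begin{enumerate}
\item[\rm(i)] There is a unitary matrix $V$ such that
\begin{equation}\label{gapfree}
|d|_p^q+c_p\Bigl(\sn{A-V\Lambda V^H}+\sn{\wt A-V\wt\Lambda V^H}\Bigr)^q\le\sn{\Delta A}^q .
\end{equation}
\item[\rm(ii)] Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_\ell$ of consecutive
integers, $\ell\ge2$. Let the columns of $U_j$ be orthonormal eigenvectors of $A$ for
$\lambda_a(A)$, $a\in I_j$, and put
\[
\delta_j=\min\{|\lambda_a(A)-\lambda_b(A)|:a\in I_j,\ b\notin I_j\}.
\]
Define $\wt U_j$ and $\wt\delta_j$ in the same way from $\wt A$. Then
\begin{equation}\label{clusters}
|d|_p^q+c_p\sum_{j=1}^\ell(\delta_j\wt\delta_j)^{q/2}\sn{\sin\Theta(U_j,\wt U_j)}^q
\le\sn{\Delta A}^q .
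\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
Put $E(t)=A-U(t)\Lambda U(t)^H$ and $\wt E(t)=\wt A-U(t)\wt\Lambda U(t)^H$. Apply
Theorem \ref{formula} with $F=\sn{\cdot}^q$ to the path from $A$ to $\wt A$ and to the
reversed path. Averaging the two identities and using Lemma \ref{aux}(i), we obtain
\begin{equation}\label{both}
\sn{\Delta A}^q-|d|_p^q\ge\frac{\kappa_p}2\int_0^1
\left(\frac{\sn{E(t)}^q}{t^q}+\frac{\sn{\wt E(t)}^q}{(1-t)^q}\right)\dt .
\end{equation}

(i) Let $V$ minimize the sum in parentheses in (\ref{gapfree}), and let $s$ be the minimum.
Then $s\le\sn{E(t)}+\sn{\wt E(t)}$ for all $t$. Apply Lemma \ref{aux}(ii) with
$\delta=\wt\delta=1$ to the right side of (\ref{both}).

(ii) Only the indices $j$ with $\delta_j\wt\delta_j>0$ contribute. Fix such a $j$. Let
$U_j(t)$ consist of the columns of $U(t)$ indexed by $I_j$. Let $\Lambda_j$ be the
corresponding block of $\Lambda$, and write
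$A=U_j\Lambda_jU_j^H+U_\perp\Lambda_\perp U_\perp^H$ with $[U_j,U_\perp]$ unitary. For
$Y=U_\perp^HU_j(t)$ we have
\[
U_\perp^HE(t)U_j(t)=\Lambda_\perp Y-Y\Lambda_j .
\]
Since $I_j$ consists of consecutive integers, Lemma \ref{known}(ii) gives
$\delta_j\sn{\sin\Theta(U_j,U_j(t))}\le\sn{E(t)U_j(t)}$. The same argument applies to
$\wt A$. Now $\sn{\sin\Theta}$ is $2^{-1/p}$ times the distance between the two orthogonal
projections, so it satisfies the triangle inequality. Thus
\[
\sn{\sin\Theta(U_j,\wt U_j)}\le\frac{\sn{E(t)U_j(t)}}{\delta_j}
+\frac{\sn{\wt E(t)U_j(t)}}{\wt\delta_j}.
\]
By Lemma \ref{aux}(ii),
\[
\Bigl(\frac\pi4\,\delta_j\wt\delta_j\Bigr)^{q/2}\sn{\sin\Theta(U_j,\wt U_j)}^q
\le\frac12\int_0^1\left(\frac{\sn{E(t)U_j(t)}^q}{t^q}
+\frac{\sn{\wt E(t)U_j(t)}^q}{(1-t)^q}\right)\dt .
\]
Sum over $j$, apply Lemma \ref{known}(iv) to $E(t)U(t)$ and $\wt E(t)U(t)$, and use
(\ref{both}).
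\end{proof}

\begin{Remark}
In the Frobenius norm, equality in (\ref{lidskii}) means that one unitary matrix
diagonalizes $A$ and $\wt A$ with both spectra in nonincreasing order \cite{th75}. The bound
(\ref{gapfree}) is a quantitative form of this statement for every $1<p<\infty$. The
equality cases in Corollary \ref{schatten}, with $b/a\to0$, show that the exponent $q$ cannot
be lowered and that the constant cannot exceed $\min\{p-1,1\}$. The same pairs, with
$a\ge b>0$, show that no such bound exists for the trace norm or the spectral norm.
\end{Remark}

\begin{Remark}
The bound (\ref{clusters}) has the form of (\ref{chenxu}). It covers all $1<p<\infty$, and
its coefficients can be read off from the two spectra. It does not contain (\ref{chenxu}),
because $c_2=\pi/4$ and the sines are at most the distances between the bases.
\end{Remark}

\section{Combined bounds of singular values, polar factors and singular subspaces}

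In this section $B$ and $\wt B=B+\Delta B$ belong to $\mathbb C^{m\times n}$, $m\ge n$, and
$d=\sigma(\wt B)-\sigma(B)$. We use the Hermitian dilation
\[
\mathcal H(B)=\begin{bmatrix}0&B\\B^H&0\end{bmatrix},
\]
whose eigenvalues are $\pm\sigma_i(B)$ together with $m-n$ zeros.

Let $B,\wt B$ first be square and nonsingular, with unitary polar factors $Q,\wt Q$ and
least singular values $\sigma_n,\wt\sigma_n$. The separate bounds are Mirsky's inequality
$\ui{\diag(d)}\le\ui{\Delta B}$ \cite{ss90} and R.-C.~Li's inequality
$\frac12(\sigma_n+\wt\sigma_n)\ui{\wt Q-Q}\le\ui{\Delta B}$ \cite{li95}. Combined bounds in
the Frobenius norm are given in \cite{ls07b}. Here is the counterpart of
Theorems \ref{main} and \ref{converse}.

\begin{Theorem}\label{polar}
Let $B,\wt B\in\mathbb C^{n\times n}$ be nonsingular, and put
$\xi=\sqrt{\sigma_n\wt\sigma_n}\,\sigma(\wt Q-Q)$. Then there are a Hermitian matrix $S$
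and a skew-Hermitian matrix $K$ such that
\begin{equation}\label{pmodel}
\sigma(S+K)\prec_w\sigma(\Delta B),\qquad{\rm dg}(S)=d,\qquad\xi\prec_w\sigma(K).
\end{equation}
Conversely, for every Hermitian $S$ and skew-Hermitian $K$ there is a sequence of
nonsingular pairs with $\Delta B=S+K$ along which $d\to{\rm dg}(S)$ and $\xi\to\sigma(K)$.
\end{Theorem}

\begin{proof}
For Hermitian $S$ and skew-Hermitian $K$ we have
\begin{equation}\label{hadamard}
T\,\mathcal H(S+K)\,T=\begin{bmatrix}S&-K\\K&-S\end{bmatrix},\qquad
T=T^H=T^{-1}=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix}.
\end{equation}
The pair $\mathcal H(B),\mathcal H(\wt B)$ is admissible for $k=n$, with $g=2\sigma_n$ and
$\wt g=2\wt\sigma_n$. The positive and negative eigenspaces of $\mathcal H(B)$ have the
orthonormal bases $2^{-1/2}\left[\begin{smallmatrix}Q\\ \pm I\end{smallmatrix}\right]$, and
similarly for $\wt B$. Hence $\sin\theta=\frac12\sigma(Q^H\wt Q-I)$, and
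$\sqrt{g\wt g}\sin\theta=\xi$.

We may assume that $Q^H\wt Q+I$ is nonsingular. Otherwise we multiply $\wt B$ by unimodular
scalars tending to $1$ and pass to a limit point. Put $R=(B^HB)^{1/4}$ and
$\wt R=(\wt B^H\wt B)^{1/4}\Omega$, where the unitary matrix $\Omega$ is chosen to make
$R^H(Q^H\wt Q+I)\wt R$ positive definite. Define
\[
C_1=\frac1{\sqrt2}\begin{bmatrix}QR\\R\end{bmatrix},\qquad
C_2=\frac1{\sqrt2}\begin{bmatrix}QR\\-R\end{bmatrix},
\]
and define $\wt C_1,\wt C_2$ in the same way from $\wt Q,\wt R$. Then
$C_1C_1^H-C_2C_2^H=\mathcal H(B)$, $C_1^HC_2=0$ and $C_j^HC_j=R^HR\succeq\sigma_nI$, and
likewise for $\wt B$. Also
\[
C_1^H\wt C_1=C_2^H\wt C_2=\tfrac12R^H(Q^H\wt Q+I)\wt R .
\]
So Lemma \ref{key} applies. The diagonal blocks of $N$ in (\ref{N}) are $S$ and $-S$, where
$S=\wt R^H\wt R-R^HR$. Its off-diagonal block is $X=Y^H-Y$, where
$Y=\frac12R^H(Q^H\wt Q-I)\wt R$. Thus $K=-X$ is skew-Hermitian, and by (\ref{hadamard}) the
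matrix $N$ is unitarily similar to $\mathcal H(S+K)$. The lemma now gives the first and third
relations in (\ref{pmodel}). By (\ref{lidskii}) we have $d\prec\lambda(S)$. A common unitary
similarity of $S$ and $K$, supplied by Lemma \ref{known}(i), gives the second.

For the converse take $B=s^2I+s\diag(n,\dots,1)$ and $\wt B=B+S+K$, with $s\to\infty$. Then
$T\mathcal H(B)T=\diag(B,-B)$. After reversing the order of the last $n$ coordinates, this
matrix satisfies (\ref{omega}). The assertion follows from (\ref{hadamard}) and the proof of
Theorem \ref{converse}(i).
\end{proof}

\begin{Corollary}
For nonsingular $B,\wt B\in\mathbb C^{n\times n}$ and $1\le p<\infty$,
\[
\varphi_p\Bigl(|d|_p,\ \sqrt{\sigma_n\wt\sigma_n}\,\sn{\wt Q-Q}\Bigr)\le\sn{\Delta B}.
\]
Already for $n=2$, $\varphi_p$ is the largest continuous function with this property.
\end{Corollary}

\begin{proof}
Since $S-K=(S+K)^H$, the bound follows from (\ref{pmodel}) and Lemma \ref{known}(iii). For
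optimality, apply the converse in Theorem \ref{polar} with $a,b\ge0$. When $p\le2$ take
$S+K=\left[\begin{smallmatrix}a&b\\-b&-a\end{smallmatrix}\right]$, whose singular values are
$a+b$ and $|a-b|$. When $p\ge2$ take $S+K=\diag(a,b\sqrt{-1})$.
\end{proof}

We finish with arbitrary rectangular matrices. Let $\Sigma$ and $\wt\Sigma$ be the
$m\times n$ diagonal matrices with diagonals $\sigma(B)$ and $\sigma(\wt B)$.

\begin{Theorem}\label{svd}
Let $B,\wt B\in\mathbb C^{m\times n}$ with $m\ge n$, let $1<p<\infty$, and let $c_p$ be as
in (\ref{cp}).
\begin{enumerate}
\item[\rm(i)] There are unitary matrices $W$ and $V$ such that
\[
|d|_p^q+c_p\Bigl(\sn{B-W\Sigma V^H}+\sn{\wt B-W\wt\Sigma V^H}\Bigr)^q\le\sn{\Delta B}^q .
\]
\item[\rm(ii)] Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_\ell$ of consecutive
integers. Let $W_j,V_j$ contain the left and right singular vectors with indices in $I_j$ in
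a singular value decomposition of $B$. Let $\rho_j$ be the distance between
$\{\sigma_a(B):a\in I_j\}$ and $\{0\}\cup\{\sigma_b(B):b\notin I_j\}$. Define
$\wt W_j,\wt V_j,\wt\rho_j$ in the same way from $\wt B$. Then, with
$c_p'=2^{1-q/p-q/2}c_p$,
\[
|d|_p^q+c_p'\sum_{j=1}^\ell(\rho_j\wt\rho_j)^{q/2}
\Bigl(\sn{\sin\Theta(W_j,\wt W_j)}^q+\sn{\sin\Theta(V_j,\wt V_j)}^q\Bigr)
\le\sn{\Delta B}^q .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Take singular value decompositions $B(t)=B+t\Delta B=W(t)\Sigma(t)V(t)^H$ with ordered
singular values and measurable unitary factors. Put
\[
M(t)=W(t)^H\Delta B\,V(t),\qquad D(t)=(\Sigma(t)-\Sigma)/t,\qquad F=\sn{\cdot}^q .
\]
Let $w_i,v_i$ be the columns of $W(t),V(t)$. The function
$\tau\mapsto\sum_{i\le j}(\sigma_i(B(\tau))-\re w_i^HB(\tau)v_i)$ is nonnegative and vanishes
at $\tau=t$. So for almost every $t$, $\dot\Sigma(t)$ is the real part of the diagonal part
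of $M(t)$.

Both $F$ and $D(t)$ are invariant under entrywise conjugation and under the maps
$Y\mapsto\diag(\epsilon_1,\dots,\epsilon_m)\,Y\diag(\epsilon_1,\dots,\epsilon_n)$,
$\epsilon_i=\pm1$. Hence $\nabla F(D(t))$ is real and diagonal. The calculation in the proof
of Theorem \ref{formula} therefore gives
\[
\sn{\Delta B}^q-|d|_p^q=\int_0^1\beta_F(M(t),D(t))\dt,\qquad
M(t)-D(t)=\frac1t\bigl(\Sigma-W(t)^HBV(t)\bigr).
\]
As before, we obtain (\ref{both}) with $\Delta B$ in place of $\Delta A$,
$E(t)=B-W(t)\Sigma V(t)^H$ and $\wt E(t)=\wt B-W(t)\wt\Sigma V(t)^H$. Choose $W,V$ to
minimize the sum in parentheses, and apply Lemma \ref{aux}(ii) with $\delta=\wt\delta=1$.

(ii) Apply (\ref{clusters}) to $\mathcal H(B)$ and $\mathcal H(\wt B)$. As clusters take the
sets $I_j$, their mirror images under $i\mapsto m+n+1-i$, and the remaining $m-n$ indices if
there are any. The cluster $I_j$ and its mirror image have gaps at least $\rho_j$, and their
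eigenvector matrices are
$2^{-1/2}\left[\begin{smallmatrix}W_j\\ \pm V_j\end{smallmatrix}\right]$. The same holds for
$\wt B$. Put $G_1=W_j^H\wt W_j$, $G_2=V_j^H\wt V_j$ and $G=(G_1+G_2)/2$. For both clusters
the nonzero squared sines of the canonical angles are the nonzero eigenvalues of $I-G^HG$.
Call the matrix of these angles $\Phi_j$. Since dilation multiplies $\sn{\Delta B}$ and
$|d|_p$ by $2^{1/p}$, we get
\begin{equation}\label{Phi}
|d|_p^q+2^{1-q/p}c_p\sum_{j=1}^\ell(\rho_j\wt\rho_j)^{q/2}\sn{\sin\Phi_j}^q
\le\sn{\Delta B}^q .
\end{equation}
Put $S_i=(I-G_i^HG_i)^{1/2}$. From $(G_1-G_2)^H(G_1-G_2)\succeq0$ we get
$I-G^HG\succeq\frac12(S_1^2+S_2^2)$. By Lemma \ref{known}(iv),
\[
2^{q/2}\sn{\sin\Phi_j}^q\ge\sn{[S_1,S_2]}^q
\ge\sn{\sin\Theta(W_j,\wt W_j)}^q+\sn{\sin\Theta(V_j,\wt V_j)}^q .
\]
Inserting this in (\ref{Phi}) completes the proof.
\end{proof}

\section{Conclusion}

For a dominant eigenspace with positive gaps $g$ and $\wt g$, the eigenvalue changes and the
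weighted rotation $\sqrt{g\wt g}\sin\Theta$ obey the same continuous monotone inequalities
as the diagonal and the off-diagonal block of a single Hermitian matrix. This holds for
perturbations of any size, and it gives the optimal combined bound in each Schatten
$p$-norm, $1\le p<\infty$. The unitary polar factor of a nonsingular matrix behaves in the
same way. For several clusters of consecutive eigenvalues or singular values, we have proved
dimension-free combined bounds in the Schatten norms with $1<p<\infty$. We have not
determined the optimal constants in those bounds, and we do not know whether
Theorem \ref{main} extends without loss to interior clusters.

\end{document}
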